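# The exact price of feasible inexact projections in variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible inexact projection satisfies the variational characterization of the projection up to $\gamma$ times its squared distance to a feasible reference point. We ask how many such projections the best possible method needs in order to solve a variational inequality problem. For monotone Lipschitz operators and every $\gamma<1$, this number is asymptotically $(1+\gamma)/(1-\gamma)$ times the number of exact projections. For strongly monotone operators we find the optimal linear rate. A damped Peaceman–Rachford method attains both rates, and the matching lower bounds hold for all deterministic feasible methods, even if the operator is completely known. We also show that tolerances multiply under composition and that this rule cannot be improved. For $\gamma\ge 1$, the optimal dimension-free rate on bounded sets drops from order $1/N$ to order $1/\sqrt N$.

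## 1 Introduction

Let $C\subset\mathbb R^n$ be a nonempty closed convex set and let $F:\mathbb R^n\to\mathbb R^n$. The variational inequality problem VIP$(F,C)$ asks for a point $x^*\in C$ with
$$\langle F(x^*),x-x^*\rangle\ge 0,\qquad \forall x\in C.$$
For monotone Lipschitz operators, the extragradient method [12] reduces the gap function at the rate $O(1/N)$ [16]. This order is optimal when one counts evaluations of $F$ and regards $C$ as known [19].

In many problems the expensive operation is the projection onto $C$, which has led to methods with inexact projections or proximal steps [1, 5, 22]. Díaz Millán, Ferreira and Ugon [6] replace the projection of $v$ by any $w\in C$ such that
$$\langle v-w,y-w\rangle\le\gamma\|w-u\|^2,\qquad\forall y\in C,\tag{1}$$
where $u\in C$ is a reference point. They prove convergence, without rates, of two extragradient methods for pseudo-monotone operators. The first needs tolerances $\gamma_k<1/2$ with $\sum_k\gamma_k\|F(x^k)\|^2<\infty$. The second needs $\gamma_k<2-\sqrt3$.

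The closest complexity theory is that of the hybrid proximal extragradient method [15, 20]. Its error criterion covers (1) only for $\gamma<1/2$, and its corrected iterate need not be feasible. A wider criterion, combined with a damped step, appears in [21]. A Douglas–Rachford method with a criterion related to (1) and tolerances below $1/2$ is studied in [5], and tight worst-case analyses of inexact proximal methods are developed in [3]. These works analyze given methods or families of methods. Lower bounds for arbitrary methods are known for other substitutes of the projection, such as linear optimization [10, 13] and sparse projection [7]. We know of none for (1).

The purpose of this paper is to answer the following question: *how much is a projection with tolerance $\gamma$ worth, compared with an exact one, to the best method that can use it?* We let a method use $F$ freely and count only its $N$ calls to a procedure that returns a point satisfying (1). Put
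$$\theta:=\max\Big\{0,\frac{1-\gamma}{1+\gamma}\Big\}.\tag{2}$$
Our results are the following.

* $N$ calls with tolerances $\gamma_1,\dots,\gamma_N<1$ produce a projection with tolerance $\gamma_1\cdots\gamma_N$, and no method guarantees a smaller one (Theorems 3 and 10).
* Let $F$ be monotone and $L$-Lipschitz. For $\gamma<1$, the optimal worst-case gap over a ball of radius $R$ lies between $LR^2/(2N\theta+1)$ and $LR^2/(2N\theta)$. Thus one call is worth $\theta$ exact projections. If $C$ is contained in that ball, the optimal gap is $LR^2/(1+2N\theta+2\sqrt N)$ up to a factor $6$, for all $\gamma\ge0$ and all $N$ (Theorem 11).
* If $F$ is also $\mu$-strongly monotone and $\gamma<1$, the optimal linear rate is the positive root of $r^2=\gamma+(1-\gamma)r\sqrt{(L-\mu)/(L+\mu)}$ (Theorem 12).

Section 2 fixes the notation and the computational model. Section 3 shows how to compose inexact projections. Section 4 presents the optimal method and its convergence analysis. Section 5 proves the lower bounds, and Section 6 contains final remarks.

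## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B(x,R)$ for a closed ball. We will use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{3}$$
For $0\le\mu<L$, let $\mathcal F_{\mu,L}$ be the class of $L$-Lipschitz operators $F:\mathbb R^n\to\mathbb R^n$ with $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. Set
$$q:=\sqrt{\frac{L-\mu}{L+\mu}}\in(0,1].$$
The next lemma collects two standard facts.

**Lemma 1.** *Let $F\in\mathcal F_{\mu,L}$.*

*(i) If $d=x-y$ and $e=(F(x)-F(y))/L$, then $\|d-e\|\le q\|d+e\|$.*

*(ii) If $\vartheta>-\mu/L$, then $F/L+\vartheta I$ is a bijection of $\mathbb R^n$.*

*Proof.* Since $\|e\|\le\|d\|$, we have $2L\langle d,e\rangle\ge\mu(\|d\|^2+\|e\|^2)$. This is equivalent to $(L+\mu)\|d-e\|^2\le(L-\mu)\|d+e\|^2$, which proves (i). The operator $G=F/L+\vartheta I$ is strongly monotone and Lipschitz. Hence $x\mapsto x-t(G(x)-b)$ is a contraction for small $t>0$ and every $b$, which proves (ii). ∎

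We recall the definition used in [6].

**Definition 1.** For $\gamma\ge0$, $u\in C$ and $v\in\mathbb R^n$, let $\mathcal P_C^\gamma(u,v)$ be the set of all $w\in C$ satisfying (1). Its elements are the *feasible inexact projections* of $v$ relative to $u$ with tolerance $\gamma$.

This set increases with $\gamma$, and for $\gamma=0$ it consists of the exact projection.

**Definition 2.** A *method with $N$ calls* is a deterministic rule of the following kind. It receives a point $x^0\in C$ and the whole operator $F$. At call $k=1,\dots,N$ it chooses, as a function of these data and of the previous answers,
$$u^{k-1}\in\operatorname{conv}\{x^0,w^1,\dots,w^{k-1}\},\qquad v^k\in\mathbb R^n,$$
and it receives an answer $w^k$. Finally it outputs $\hat x\in\operatorname{conv}\{x^0,w^1,\dots,w^N\}$. The answers are *admissible* for the tolerances $\gamma_1,\dots,\gamma_N$ if $w^k\in\mathcal P_C^{\gamma_k}(u^{k-1},v^k)$ for all $k$. Unless stated otherwise, $\gamma_k=\gamma$.

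**Remark 1.** The points $v^k$ are unrestricted, and the convex hull conditions only express feasibility. Indeed, suppose that a rule produces reference points and an output in $C$, whatever the closed convex set $C\ni x^0$ may be. By induction on $k$, the set $C'=\operatorname{conv}\{x^0,w^1,\dots,w^{k-1}\}\subset C$ contains the earlier reference points, so the earlier answers are also admissible for $C'$. The rule cannot distinguish $C$ from $C'$, and hence $u^{k-1}\in C'$. The same argument applies to $\hat x$.

For monotone problems we use the restricted gap function of [18],
$$\operatorname{Gap}_R(x):=\sup\{\langle F(z),x-z\rangle:\ z\in C\cap B(x^0,R)\}.$$

**Definition 3.** Fix $L$, $\mu$ and $R>0$. Each quantity below is the infimum, over methods with $N$ calls, of the supremum of an error over all dimensions, all data $(F,C,x^0)$ of the stated type and all admissible answers.

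* $\mathcal G_N(\gamma)$: the error is $\operatorname{Gap}_R(\hat x)$, and $F\in\mathcal F_{0,L}$.
* $\mathcal B_N(\gamma)$: the same, with the additional condition $C\subset B(x^0,R)$.
* $\mathcal D_N(\gamma)$: the error is $\|\hat x-x^*\|$, where $F\in\mathcal F_{\mu,L}$, $\mu>0$, and the solution satisfies $\|x^0-x^*\|\le R$.

## 3 Composition of feasible inexact projections

In this section we show that, after a suitable damping, (1) becomes a contraction property. The damping is the one suggested by the separating hyperplane step of [21].

**Lemma 2.** *Let $0\le\gamma<1$, $u,w\in C$, $v\in\mathbb R^n$ and $u^+=\gamma u+(1-\gamma)w$. Then $w\in\mathcal P_C^\gamma(u,v)$ if and only if*
$$\langle v-u^+,y-u^+\rangle\le\gamma\,\langle v-u,y-u\rangle,\qquad\forall y\in C.$$

*Proof.* Fix $y\in C$. The function $\psi(x)=\langle v-x,y-x\rangle$ is the sum of $\|x\|^2$ and an affine function. Thus (3) gives
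$$\psi(u^+)-\gamma\psi(u)=(1-\gamma)\big(\psi(w)-\gamma\|w-u\|^2\big),$$
and the equivalence follows. ∎

**Theorem 3.** *Let $\gamma_1,\dots,\gamma_N\in[0,1)$, $\Gamma=\gamma_1\cdots\gamma_N$, $u^0\in C$ and $v\in\mathbb R^n$. For $k=1,\dots,N$, take*
$$w^k\in\mathcal P_C^{\gamma_k}(u^{k-1},v),\qquad u^k=\gamma_ku^{k-1}+(1-\gamma_k)w^k.$$
*Then $w=(u^N-\Gamma u^0)/(1-\Gamma)$ is a convex combination of $w^1,\dots,w^N$, and $w\in\mathcal P_C^{\Gamma}(u^0,v)$.*

*Proof.* The point $u^N$ is a convex combination of $u^0,w^1,\dots,w^N$ in which $u^0$ has weight $\Gamma$. This proves the first claim, so $w\in C$. Applying Lemma 2 at each step, we obtain $\langle v-u^N,y-u^N\rangle\le\Gamma\langle v-u^0,y-u^0\rangle$ for all $y\in C$. Since $u^N=\Gamma u^0+(1-\Gamma)w$, the converse implication in Lemma 2 proves the second claim. ∎

Consequently, a procedure with any fixed tolerance $\gamma<1$ can deliver the small tolerances required by both algorithms of [6]. It also yields a rate for the extragradient method.

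**Corollary 4.** *Let $\gamma<1$, let $F$ be monotone and $L$-Lipschitz on $C$, and let $\alpha=1/(2L)$. Starting from $x^0\in C$, the points*
$$y^k\in\mathcal P_C^{1/12}\big(x^k,x^k-\alpha F(x^k)\big),\qquad x^{k+1}\in\mathcal P_C^{1/12}\big(x^k,x^k-\alpha F(y^k)\big),\qquad 0\le k<K,$$
*can be computed with at most $7K/(1-\gamma)$ calls of tolerance $\gamma$. The average $\bar y$ of the points $y^k$ satisfies $\langle F(z),\bar y-z\rangle\le L\|x^0-z\|^2/K$ for all $z\in C$.*

*Proof.* Since $\gamma^m\le e^{-m(1-\gamma)}$, Theorem 3 provides each projection in $\lceil\ln 12/(1-\gamma)\rceil\le 3.5/(1-\gamma)$ calls. Put $A=\|y^k-x^k\|$ and $B=\|x^{k+1}-y^k\|$. Test the first inclusion at $x^{k+1}$ and the second at $z$, and add the two inequalities. Using the Lipschitz property and $\|x^{k+1}-x^k\|\le A+B$, we get
$$2\alpha\langle F(y^k),y^k-z\rangle\le\|x^k-z\|^2-\|x^{k+1}-z\|^2-A^2-B^2+AB+\tfrac16\big(A^2+(A+B)^2\big).$$
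The terms in $A$ and $B$ add up to $-\frac23(A-B)^2-\frac16B^2\le0$. Summing over $k$ and using monotonicity completes the proof. ∎

By Theorem 11 below, this rate has the optimal order in both $N$ and $1-\gamma$. To reach the optimal constant we use a different method.

## 4 Peaceman–Rachford inexact method with constant tolerance

Let $F\in\mathcal F_{\mu,L}$ and $0\le\gamma<1$, and write $\delta:=1-\gamma$. Let $r$ be the positive root of
$$r^2=\gamma+\delta qr.\tag{4}$$
The polynomial $t^2-\delta qt-\gamma$ takes the value $\gamma(q^2-1)\le0$ at $q$ and the value $\delta(1-q)\ge0$ at $1$. Hence $q\le r\le1$, and $r<1$ exactly when $\mu>0$. Define
$$\eta:=\frac{\gamma}{qr},\qquad \omega:=q^2\eta=\frac{\gamma q}{r}<1,\qquad\vartheta:=\frac{1-\eta}{1+\eta}.$$

> **Algorithm 1 (damped Peaceman–Rachford inexact projection method).**
>
> 1. Set $u^0=x^0$, $v^1=x^0-F(x^0)/L$ and $k=1$.
> 2. Obtain $w^k\in\mathcal P_C^\gamma(u^{k-1},v^k)$ and set $u^k=\gamma u^{k-1}+(1-\gamma)w^k$.
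> 3. Find $y^k\in\mathbb R^n$ such that
> $$F(y^k)/L+\vartheta(y^k-u^k)=u^k-v^k,\tag{5}$$
> and set $v^{k+1}=\gamma v^k+(1-\gamma)\big(y^k-F(y^k)/L\big)$.
> 4. Increase $k$ by one and return to step 2.

Each iteration makes one call, and the points $u^k$ are feasible. Since $\eta<q^{-2}$, we have $\vartheta>(q^2-1)/(q^2+1)=-\mu/L$, so (5) has a unique solution by Lemma 1(ii). This equation does not involve $C$. If $\mu=0$, then $q=r=1$, $\eta=\omega=\gamma$ and $\vartheta=\theta$.

For $\gamma=0$, Algorithm 1 is the Peaceman–Rachford method [14], for which an ergodic $O(1/N)$ rate and the contraction factor $q$ are known; see [4, 8].

### 4.1 Convergence analysis

For $z\in C$, put $\phi=F(z)/L$ and
$$V_k=v^k-z+\phi,\qquad U_k=2u^{k-1}-v^k-z-\phi,\qquad E_k(z)=\|V_k\|^2+\omega\|U_k\|^2.$$
The following lemma covers both the monotone and the strongly monotone case.

**Lemma 5.** *For every $z\in C$ and $k\ge1$:*

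*(i) $E_{k+1}(z)\le r^2E_k(z)-4\delta qr\,\langle F(z),w^k-z\rangle/L$;*

*(ii) if $z$ solves VIP$(F,C)$, then $\|u^k-z\|^2\le(r/q)E_k(z)$.*

*Proof.* Let $W=2u^k-v^k-z-\phi$. For any $x\in\mathbb R^n$,
$$\|2x-v^k-z-\phi\|^2-\|V_k\|^2+4\langle\phi,x-z\rangle=4\langle v^k-x,z-x\rangle.$$
We use this identity for $x=u^k$ and $x=u^{k-1}$, and apply Lemma 2 with $y=z$. Since $u^k-z-\gamma(u^{k-1}-z)=\delta(w^k-z)$, we obtain
$$\|W\|^2\le\gamma\|U_k\|^2+\delta\|V_k\|^2-4\delta\langle\phi,w^k-z\rangle.$$
By (4) and $r^2\omega=\gamma qr$, it follows that
$$\gamma\|V_k\|^2+qr\|W\|^2\le r^2E_k(z)-4\delta qr\langle\phi,w^k-z\rangle.\tag{6}$$

Next, put $d=y^k-z$, $e=F(y^k)/L-\phi$ and $D=d-e-V_k=y^k-F(y^k)/L-v^k$. After multiplication by $1+\eta$, equation (5) reads $y^k+F(y^k)/L=2u^k-v^k+\eta D$. Also $v^{k+1}=v^k+\delta D$. Therefore
$$d+e=W+\eta D,\qquad U_{k+1}=W-\delta D,\qquad V_{k+1}=\gamma V_k+\delta(d-e).\tag{7}$$
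The first two equalities give
$$\eta\|U_{k+1}\|^2+\delta\|d+e\|^2=(\eta+\delta)\big(\|W\|^2+\eta\delta\|D\|^2\big).$$
We have $q^2(\eta+\delta)=qr$ by (4), and $qr\eta=\gamma$. Multiplying the last identity by $q^2$ thus yields
$$\omega\|U_{k+1}\|^2=qr\|W\|^2-\delta q^2\|d+e\|^2+\gamma\delta\|D\|^2.$$
The third equality in (7), together with (3), gives
$$\|V_{k+1}\|^2=\gamma\|V_k\|^2+\delta\|d-e\|^2-\gamma\delta\|D\|^2.$$
Adding these two identities and using Lemma 1(i), we find $E_{k+1}(z)\le\gamma\|V_k\|^2+qr\|W\|^2$. Now (6) proves (i).

If $z$ is a solution, then $\langle\phi,w^k-z\rangle\ge0$, and (6) implies $\|W\|^2\le(r/q)E_k(z)$. Moreover $\|V_k\|^2\le E_k(z)\le(r/q)E_k(z)$. Since $u^k-z=(W+V_k)/2$, item (ii) follows. ∎

**Theorem 6.** *Let $0\le\gamma<1$ and $F\in\mathcal F_{\mu,L}$, and consider Algorithm 1.*

*(i) If $\mu=0$, then $\bar w=\frac1N\sum_{k=1}^Nw^k$ satisfies*
$$\langle F(z),\bar w-z\rangle\le\frac{1+\gamma}{1-\gamma}\cdot\frac{L\|x^0-z\|^2}{2N},\qquad\forall z\in C.$$

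*(ii) If $\mu>0$, then $\|u^N-x^*\|\le\sqrt8\,r^N\|x^0-x^*\|$.*

*Proof.* With $d=x^0-z$ and $e=(F(x^0)-F(z))/L$, we have $E_1(z)=\|d-e\|^2+\omega\|d+e\|^2$. If $\mu=0$, then
$$E_1(z)=(1+\gamma)(\|d\|^2+\|e\|^2)-2\delta\langle d,e\rangle\le2(1+\gamma)\|d\|^2.$$
Summing Lemma 5(i) over $k$ gives $4\delta N\langle F(z),\bar w-z\rangle\le LE_1(z)$, which proves (i).

If $\mu>0$, take $z=x^*$. Lemma 1(i) and the inequalities $q\le r$ and $\gamma\le r^2$ give
$$E_1(x^*)\le q(q+\gamma/r)\|d+e\|^2\le8qr\|d\|^2.$$
By Lemma 5, $\|u^N-x^*\|^2\le(r/q)r^{2N-2}E_1(x^*)\le8r^{2N}\|d\|^2$. ∎

**Remark 2.** Equation (5) need not be solved exactly. A residual $\varepsilon^k$ changes the first equality in (7) by $(1+\eta)\varepsilon^k$. Since $q^2(1+\eta)\le2$, this adds at most $8\|y^k-z\|\|\varepsilon^k\|$ to the bound in Lemma 5(i). Finitely many evaluations of $F$ make this term as small as desired, uniformly for $z\in B(x^0,R)$.

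### 4.2 Arbitrary tolerances on bounded sets

When $\gamma\ge1$, Lemma 2 is no longer available. On a bounded set, however, projecting a distant point approximately minimizes a linear function, as observed for exact projections in [23]. The order $1/\sqrt N$ is known for methods based on linear optimization [9, 11]. We include a short proof with an explicit constant, using a multiplier update in the spirit of [2].

**Proposition 7.** *Let $\gamma\ge0$, $F\in\mathcal F_{0,L}$, $C\subset B(x^0,R)$, $M>0$ and $\beta=1/\sqrt{N+1}$. Starting from $g^1=F(x^0)/L$, define $w^k$, $y^k$ and $g^{k+1}$ by*
$$w^k\in\mathcal P_C^\gamma(x^0,x^0-Mg^k),\qquad g^{k+1}=F(y^k)/L=g^k+\beta(w^k-y^k).$$
*Then $\bar w=\frac1N\sum_{k=1}^Nw^k$ satisfies*
$$\operatorname{Gap}_R(\bar w)\le LR^2\Big(\frac{\sqrt{N+1}}{N}+\frac{1+\gamma}{M}\Big).$$

*Proof.* The point $y^k$ exists by Lemma 1(ii). Assume that $x^0=0$, fix $z\in C$, and put $\phi=F(z)/L$, $G_k=g^k-\phi+\beta z$ and $D=g^{k+1}-g^k$. By (1),
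$$M\langle g^k,w^k-z\rangle\le\langle w^k,z-w^k\rangle+\gamma\|w^k\|^2\le(1+\gamma)R^2.$$
Monotonicity gives $\langle\phi-g^{k+1},y^k-z\rangle\le0$. Since $w^k-y^k=D/\beta$, we deduce that
$$\begin{aligned}\langle\phi-g^k,w^k-z\rangle&\le\frac1\beta\langle\phi-g^{k+1},D\rangle+\langle D,w^k-z\rangle=-\frac1\beta\langle G_{k+1},D\rangle+\langle D,w^k\rangle\\&=\frac{\|G_k\|^2-\|G_{k+1}\|^2-\|D\|^2}{2\beta}+\langle D,w^k\rangle\le\frac{\|G_k\|^2-\|G_{k+1}\|^2}{2\beta}+\frac{\beta R^2}{2}.\end{aligned}$$
Moreover, $\|G_1\|^2=\|\beta z-(F(z)-F(0))/L\|^2\le(1+\beta^2)R^2$ by monotonicity. Averaging over $k$, we obtain
$$\langle\phi,\bar w-z\rangle\le R^2\Big(\frac{1+\beta^2}{2\beta N}+\frac\beta2+\frac{1+\gamma}{M}\Big),$$
which is the stated bound. ∎

## 5 Lower bounds

In this section we show that the rates above cannot be improved. Throughout, $n=4N+4$, $x^0=0$, $h_0$ is a fixed unit vector, and $J$ is a fixed orthogonal matrix with $J^T=-J$. The operators will be affine and known to the method. Only the set is chosen in response to the queries, following the resisting oracle technique of [17].

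### 5.1 A family of hard polytopes

Take numbers $\rho_0,\dots,\rho_N>0$, $\nu_{N+1}\ge0$ and, for $1\le k\le N$, numbers $\gamma_k\in[0,1)$ and $\nu_k,\xi_k,\lambda_k\ge0$ such that
$$(1-\gamma_k)(\xi_k^2+\lambda_k^2)=\gamma_k\rho_{k-1}^2+\xi_k\nu_k,\qquad\rho_k^2=\gamma_k\rho_{k-1}^2+\nu_k^2-(1-\gamma_k)\xi_k\nu_k.\tag{8}$$
Suppose that $h_0,Jh_0,\dots,h_{N+1},Jh_{N+1}$ are orthonormal. Set $a_0=\rho_0h_0$, $a_k=a_{k-1}+\nu_kh_k$ for $1\le k\le N+1$, and $a=a_{N+1}$. Define $s_0=0$ and
$$d_k=\xi_kh_k+\lambda_kJh_k,\qquad s_k=a_{k-1}+d_k\quad(1\le k\le N),\qquad C=\operatorname{conv}\{s_0,\dots,s_N,a\}.\tag{9}$$
Let $X_k=\operatorname{span}\{s_0,\dots,s_k\}$. The point $a$ will be a solution of the problem. The next lemma shows that each call can be answered by revealing only one new point $s_k$, so that $a$ is never reached.

**Lemma 8.** *Assume (8). Fix a method with $N$ calls and an operator $F$. There exist vectors $h_1,\dots,h_{N+1}$ as above and answers, admissible for the set (9) and the tolerances $\gamma_1,\dots,\gamma_N$, such that $\hat x\in\operatorname{conv}\{s_0,\dots,s_N\}$. Moreover,*
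$$\operatorname{dist}(a,X_N)^2=\rho_N^2+\nu_{N+1}^2.\tag{10}$$

*Proof.* Put $\beta_k=\xi_k\nu_k$ and $\sigma_k^2=\rho_{k-1}^2+\|d_k\|^2$. The first equation in (8) is equivalent to each of the equations
$$\|d_k\|^2-\beta_k=\gamma_k\sigma_k^2,\qquad\rho_{k-1}^2+\beta_k=(1-\gamma_k)\sigma_k^2.\tag{11}$$

We first show by induction that, for any choice of the vectors $h_j$,
$$\operatorname{dist}(a_k,X_k)=\rho_k,\qquad\operatorname{dist}(s_k,X_{k-1})=\sigma_k.\tag{12}$$
Clearly $\operatorname{dist}(a_0,X_0)=\rho_0$. Let $p$ be the component of $a_{k-1}$ orthogonal to $X_{k-1}$, so that $\|p\|=\rho_{k-1}$. The vectors $h_k$ and $Jh_k$ are orthogonal to $X_{k-1}$ and to $p$. Hence the components of $s_k$ and $a_k$ orthogonal to $X_{k-1}$ are $p+d_k$ and $p+\nu_kh_k$. The first has norm $\sigma_k$, and their inner product is $\rho_{k-1}^2+\beta_k$. By (11) and (8),
$$\operatorname{dist}(a_k,X_k)^2=\rho_{k-1}^2+\nu_k^2-\frac{(\rho_{k-1}^2+\beta_k)^2}{\sigma_k^2}=\rho_{k-1}^2+\nu_k^2-(1-\gamma_k)(\rho_{k-1}^2+\beta_k)=\rho_k^2.$$
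This proves (12). Equality (10) follows because $h_{N+1}$ is orthogonal to $X_N$ and to $a_N$.

We now construct the answers. Suppose that $h_1,\dots,h_{k-1}$ have been chosen and that the first $k-1$ answers lie in $\operatorname{conv}\{s_0,\dots,s_{k-1}\}$. The method then selects $u^{k-1}$ in this hull and $v^k\in\mathbb R^n$. Choose a unit vector $h_k$ orthogonal to $h_j,Jh_j$ for $j<k$ and to $v^j,Jv^j$ for $j\le k$. Then $Jh_k$ is orthogonal to the same vectors and to $h_k$. Let $(\bar w,t)$ be a minimizer of
$$\|\bar w-v^k\|^2+\beta_kt^2\quad\text{over}\quad Q_k=\operatorname{conv}\{(s_0,0),\dots,(s_{k-1},0),(a_{k-1},1)\},$$
and answer $w^k=\bar w+td_k$. This point is a convex combination of $s_0,\dots,s_k$ in which $s_k$ has weight $t$. In particular $w^k-u^{k-1}\in ts_k+X_{k-1}$, and (12) gives
$$\|w^k-u^{k-1}\|\ge t\sigma_k.\tag{13}$$
After the last call, choose a unit vector $h_{N+1}$ orthogonal to all previous $h_j,Jh_j,v^j,Jv^j$. Each choice imposes at most $4N+2<n$ linear conditions, so it is possible. By Definition 2, $\hat x\in\operatorname{conv}\{s_0,\dots,s_N\}$.

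It remains to check that $w^k$ is admissible for the final set $C$. Since (1) is affine in $y$, it suffices to take $y\in\{s_0,\dots,s_N,a\}$. Set $(\bar y,\tau)=(y,0)$ for the points $s_0,\dots,s_{k-1}$, and $(\bar y,\tau)=(a_{k-1},1)$ for the others. In both cases $(\bar y,\tau)\in Q_k$, and $y-\bar y$ lies in $H_k=\operatorname{span}\{h_j,Jh_j:j\ge k\}$. Furthermore,
$$\langle d_k,y-\bar y\rangle\ge\beta_k\tau.$$
Indeed, the left side equals $0$ for $s_0,\dots,s_{k-1}$, it equals $\|d_k\|^2\ge\beta_k$ for $s_k$ by (11), and it equals $\xi_k\nu_k$ for the remaining points. The optimality condition for $(\bar w,t)$ gives
$$\langle v^k-\bar w,\bar y-\bar w\rangle\le\beta_kt(\tau-t).$$
By construction, $v^k$, $\bar w$ and $\bar y$ are orthogonal to $H_k$. Therefore
$$\begin{aligned}\langle v^k-w^k,y-w^k\rangle&=\langle v^k-\bar w,\bar y-\bar w\rangle-t\langle d_k,y-\bar y\rangle+t^2\|d_k\|^2\\&\le t^2(\|d_k\|^2-\beta_k)=\gamma_kt^2\sigma_k^2\le\gamma_k\|w^k-u^{k-1}\|^2,\end{aligned}$$
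where we used (11) and (13). ∎

For a constant tolerance, (8) has a solution that decays geometrically at the rate $r$ of Algorithm 1.

**Lemma 9.** *Let $0\le\gamma<1$ and $q\in(0,1]$, and let $r$ be given by (4). Put*
$$\kappa=\gamma/r,\qquad\nu=\delta(1+q^2),\qquad\xi=1-q\kappa,\qquad\lambda=q+\kappa,\qquad\rho=\sqrt{\nu\lambda/r}.$$
*For every $c>0$, the numbers $\rho_k=c\rho r^k$ and $(\nu_k,\xi_k,\lambda_k)=cr^{k-1}(\nu,\xi,\lambda)$ are positive and satisfy (8) with $\gamma_k=\gamma$. Moreover,*
$$(1+q\kappa)(1-r^2)=\delta(1-q^2).\tag{14}$$

*Proof.* We have $\xi=1-\omega>0$, and (4) reads $r=\kappa+\delta q$. By homogeneity it suffices to check (8) for $k=1$ and $c=1$. Since $\xi^2+\lambda^2=(1+q^2)(1+\kappa^2)$,
$$\delta(\xi^2+\lambda^2)-\xi\nu=\nu(\kappa^2+q\kappa)=\kappa\nu\lambda=\gamma\rho^2.$$
Since $\nu-\delta\xi=\delta q\lambda$,
$$\gamma\rho^2+\nu^2-\delta\xi\nu=\nu\lambda(\kappa+\delta q)=r^2\rho^2.$$
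Finally, $(1+q\kappa)(1-r^2)=\delta(1-qr)+q\kappa-\gamma qr=\delta-q(r-\kappa)=\delta(1-q^2)$. ∎

### 5.2 Complexity analysis

We begin with the problem of projecting a given point $v$, which is VIP$(F,C)$ for $F(x)=x-v$. The following result shows that Theorem 3 is exactly optimal.

**Theorem 10.** *Let $\gamma_1,\dots,\gamma_N\in(0,1)$ and $\Gamma=\gamma_1\cdots\gamma_N$. For every method with $N$ calls there exist $C$, $x^0$, $v$ and admissible answers such that $\hat x\notin\mathcal P_C^{\Gamma'}(x^0,v)$ whenever $0\le\Gamma'<\Gamma$.*

*Proof.* Take all $\nu_k$ and $\xi_k$ equal to zero, $\rho_0=1$, $\rho_k^2=\gamma_1\cdots\gamma_k$ and $\lambda_k^2=\rho_k^2/(1-\gamma_k)$. Then (8) holds and $a=h_0$. Apply Lemma 8 with $v=h_0\in C$. If $\hat x\in\mathcal P_C^{\Gamma'}(0,v)$ with $\Gamma'<1$, then Lemma 2 with $y=v$ gives $\|v-(1-\Gamma')\hat x\|^2\le\Gamma'$. Since $(1-\Gamma')\hat x\in X_N$, equality (10) shows that $\Gamma'\ge\rho_N^2=\Gamma$. ∎

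The next theorem is our main result for monotone operators.

**Theorem 11.** *Let $N\ge1$ and let $\theta$ be given by (2).*

*(i) If $0\le\gamma<1$, then*
$$\frac{LR^2}{2N\theta+1}\le\mathcal G_N(\gamma)\le\frac{LR^2}{2N\theta}.$$

*(ii) If $\gamma\ge1$, then $\mathcal G_N(\gamma)=+\infty$.*

*(iii) For every $\gamma\ge0$, with the convention $1/0=+\infty$,*
$$\frac{LR^2}{1+2N\theta+2\sqrt N}\le\mathcal B_N(\gamma)\le LR^2\min\Big\{\frac1{2N\theta},\frac{\sqrt{N+1}}N\Big\},$$
*and the two bounds differ by a factor less than $6$.*

*In particular, for $\gamma<1$, both $\mathcal G_N(\gamma)/\mathcal G_N(0)$ and $\mathcal B_N(\gamma)/\mathcal B_N(0)$ tend to $(1+\gamma)/(1-\gamma)$ as $N\to\infty$.*

*Proof.* The upper bounds follow from Theorem 6(i) and from Proposition 7 with $M\to\infty$.

For the lower bounds, consider a solution of (8) with $\nu_{N+1}=0$ in which $\nu_k\lambda_k=\epsilon$ for all $k\le N$. Let
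$$F(x)=L\big(Jx-(\epsilon/\rho_0)h_0\big).$$
This operator belongs to $\mathcal F_{0,L}$ and does not depend on $h_1,\dots,h_{N+1}$. Since $\langle Ja,a\rangle=0$,
$$\langle F(a),s_k-a\rangle=L\langle Ja,s_k\rangle+L(\epsilon/\rho_0)\langle h_0,a-s_k\rangle=L\epsilon,\qquad 0\le k\le N.$$
Here only the second term contributes when $k=0$, and only the first when $k\ge1$. Hence $a$ solves VIP$(F,C)$, and the output in Lemma 8 satisfies
$$\operatorname{Gap}_R(\hat x)\ge\langle F(a),\hat x-a\rangle=L\epsilon,\qquad\text{provided that }\|a\|\le R.\tag{15}$$

(i) For $q=r=1$, the numbers in Lemma 9 are
$$\rho_k=\sqrt\epsilon,\qquad\nu_k=2\xi_k=\sqrt{2\theta\epsilon},\qquad\lambda_k=\sqrt{\epsilon/(2\theta)},\tag{16}$$
where $\epsilon>0$ is arbitrary. Then $\|a\|^2=\epsilon(1+2N\theta)$, and we take $\epsilon=R^2/(1+2N\theta)$ in (15).

(ii) Take $\rho_0=\nu_k=R/\sqrt{N+1}$, $\xi_k=0$ and $\lambda_k=\Lambda>0$ for $1\le k\le N$. Define recursively
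$$\gamma_k=\frac{\Lambda^2}{\Lambda^2+\rho_{k-1}^2},\qquad\rho_k^2=\gamma_k\rho_{k-1}^2+\nu_k^2.$$
Then (8) holds and $\|a\|=R$. The answers are admissible for $\gamma$ because $\gamma_k<1\le\gamma$. Since $\epsilon=\Lambda R/\sqrt{N+1}$ is arbitrarily large, (15) proves the claim.

(iii) Let $\theta'=\max\{\theta,1/(2\sqrt N)\}\in(0,1]$ and $\gamma'=(1-\theta')/(1+\theta')\le\gamma$. Use (16) with $\theta'$ in place of $\theta$. The answers are admissible for $\gamma'$, and hence for $\gamma$. Each of the points $s_0,\dots,s_N,a$ has squared norm at most
$$\epsilon\Big(1+2N\theta'+\frac1{2\theta'}\Big)\le\epsilon\big(1+2N\theta+2\sqrt N\big).$$
Choose $\epsilon$ so that the right side equals $R^2$. Then $C\subset B(0,R)$, and (15) gives the lower bound. Finally, $1+2\sqrt N\le3\sqrt2\,N/\sqrt{N+1}$, so the ratio of the two bounds is at most $1+3\sqrt2<6$. ∎

We finish with the strongly monotone case.

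**Theorem 12.** *Let $0<\mu<L$, $0\le\gamma<1$ and $N\ge1$, and let $r$ be given by (4). Then*
$$r^NR\le\mathcal D_N(\gamma)\le\sqrt8\,r^NR.$$
*If $\gamma\ge1$, then $\mathcal D_N(\gamma)=R$.*

*Proof.* The upper bound is Theorem 6(ii). For the lower bound, take the numbers of Lemma 9 with
$$c^2\Big(\rho^2+\frac{\nu^2}{1-r^2}\Big)=R^2,\qquad\nu_{N+1}=\frac{c\nu r^N}{\sqrt{1-r^2}}.$$
Then $\sum_{j=k}^{N+1}\nu_j^2=\nu_k^2/(1-r^2)$ for $1\le k\le N$, and $\|a\|=R$. Let
$$F(x)=\mu x+\sqrt{L^2-\mu^2}\,Jx-(\mu R^2/\rho_0)h_0.$$
This operator belongs to $\mathcal F_{\mu,L}$ and does not depend on $h_1,\dots,h_{N+1}$.

We claim that $a$ solves VIP$(F,C)$. First, $\langle F(a),s_0-a\rangle=-\mu R^2+\mu R^2=0$. For $1\le k\le N$ we have
$$\langle h_0,s_k-a\rangle=0,\qquad\langle a,s_k-a\rangle=\xi_k\nu_k-\frac{\nu_k^2}{1-r^2},\qquad\langle Ja,s_k-a\rangle=\lambda_k\nu_k.$$
Since $\mu=L(1-q^2)/(1+q^2)$ and $\sqrt{L^2-\mu^2}=2Lq/(1+q^2)$, it follows that
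$$\langle F(a),s_k-a\rangle=Lc^2r^{2k-2}\nu\left[\frac{(1-q^2)\xi+2q\lambda}{1+q^2}-\frac{\delta(1-q^2)}{1-r^2}\right].$$
The first fraction equals $1+q\kappa$, so the bracket vanishes by (14). Thus $\langle F(a),y-a\rangle=0$ for all $y\in C$, and $x^*=a$.

By Lemma 8, the output lies in $X_N$, and therefore
$$\|\hat x-x^*\|^2\ge\rho_N^2+\nu_{N+1}^2=r^{2N}R^2.$$

If $\gamma\ge1$, this bound applies with every tolerance $\gamma'<1$, and the corresponding rate tends to $1$ as $\gamma'\to1$. Hence $\mathcal D_N(\gamma)\ge R$. The output $\hat x=x^0$ gives equality. ∎

**Remark 3.** By (14), $(1-r^2)/(1-q^2)\to\theta$ as $\mu/L\to0$. Thus, for ill-conditioned problems, the tolerance multiplies the condition number $L/\mu$ by the same factor $(1+\gamma)/(1-\gamma)$ that appears in Theorem 11.

## 6 Conclusions

For monotone variational inequality problems, a feasible inexact projection with tolerance $\gamma<1$ is asymptotically worth $(1-\gamma)/(1+\gamma)$ exact projections. For example, the values $0.106$ and $0.49$ that bound the tolerances in the experiments of [6] correspond to worst-case factors of about $1.24$ and $2.92$ in the number of calls. At $\gamma=1$ the rate $1/N$ is lost for every method.

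The lower bounds concern deterministic methods that treat the inner procedure as a black box, in a dimension that grows linearly with $N$. The optimal constants are attained for operators that are monotone and Lipschitz on the whole space. When these properties hold only on $C$, Corollary 4 gives the optimal order. Randomized methods, fixed dimensions and pseudo-monotone operators remain to be studied.

## References

[1] A. A. Aguiar, O. P. Ferreira and L. F. Prudente. Inexact gradient projection method with relative error tolerance. arXiv:2101.11146.

[2] K. Asgari and M. J. Neely. Nonsmooth projection-free optimization with functional constraints. *Comput. Optim. Appl.* 89:927–975, 2024.

[3] M. Barré, A. B. Taylor and F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. arXiv:2006.06041.

[4] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834.

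[5] R. Díaz Millán, O. P. Ferreira and J. Ugon. Approximate Douglas–Rachford algorithm for two-sets convex feasibility problems. arXiv:2105.13005.

[6] R. Díaz Millán, O. P. Ferreira and J. Ugon. Extragradient method with feasible inexact projection to variational inequality problem. arXiv:2309.00648.

[7] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.

[8] P. Giselsson. Tight global linear convergence rate bounds for Douglas–Rachford splitting. *J. Fixed Point Theory Appl.* 19:2241–2270, 2017.

[9] N. He and Z. Harchaoui. Semi-proximal mirror-prox for nonsmooth composite minimization. *Advances in Neural Information Processing Systems* 28, 2015.

[10] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *Proceedings of ICML*, 2013.

[11] A. Juditsky and A. Nemirovski. Solving variational inequalities with monotone operators on domains given by linear minimization oracles. *Math. Program.* 156:221–256, 2016.

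[12] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonom. i Mat. Metody* 12:747–756, 1976.

[13] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

[14] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16:964–979, 1979.

[15] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.* 20:2755–2787, 2010.

[16] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15:229–251, 2004.

[17] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

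[18] Yu. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. *Math. Program.* 109:319–344, 2007.

[19] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185:1–35, 2021.

[20] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7:323–345, 1999.

[21] M. V. Solodov and B. F. Svaiter. A unified framework for some inexact proximal point algorithms. *Numer. Funct. Anal. Optim.* 22:1013–1035, 2001.

[22] S. Villa, S. Salzo, L. Baldassarre and A. Verri. Accelerated and inexact forward-backward algorithms. *SIAM J. Optim.* 23:1607–1633, 2013.

[23] Z. Woodstock. High-precision linear minimization is no slower than projection. arXiv:2501.18454.
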